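# A Short Proof of Convergence for Generalized Stochastic Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishkin, Pilanci, and Schmidt (2024) derive accelerated rates for a semi-stochastic form of Nesterov's method whose primal update only has to decrease the objective in expectation. We give a short, self-contained proof of their linear and sublinear rates. It consists of one three-line estimate and a two-case scalar induction, and it uses no estimating sequences. The proof allows step-sizes that depend on past samples, and it removes the restrictions on the initial curvature in the sublinear rate. One intermediate bound in the original statement involves the expected product of the contraction factors. We prove it for step-sizes chosen in advance, show that it is false for adaptive step-sizes, and give a replacement that holds in both cases.

## 1 Introduction

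Many learning problems have a solution that minimizes the loss on every training example at once. This property is called *interpolation*. It makes the gradient noise vanish at the solution, so that stochastic gradient descent (SGD) can converge quickly with a constant step-size (Ma et al., 2018). The strong growth condition quantifies the effect through a constant $\rho$ (Schmidt and Le Roux, 2013). Under this condition, Vaswani et al. (2019) obtain complexity bounds for stochastic accelerated gradient descent (AGD) that are linear in $\rho$.

Mishkin, Pilanci, and Schmidt (2024), hereafter MPS, study a generalized scheme in which any update making enough expected progress may replace the gradient step. Their main results, Theorems 6 and 7, give a linear rate and an $O(1/k^2)$ rate. With an SGD update, the resulting complexities scale with $\sqrt\rho$. As their correction explains, the scheme uses an exact gradient in its auxiliary sequence, and the results do not transfer to the momentum form of stochastic AGD.

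Their proof builds random estimating functions, checks that these form an estimating sequence, and tracks their minimum values by induction. It imports the formula for those values and the final scalar estimate from Nesterov (2004, Lemmas 2.2.3 and 2.2.4).

In this work, we derive both rates from two observations. First, the auxiliary update is an averaging step followed by a gradient step. Expanding a single square then bounds the usual potential by an average of its previous value and zero. Second, the averaging weight is either large, in which case the iteration contracts enough, or small, which certifies that enough contraction has already taken place. Proofs are collected in the appendices, and Appendix A.1 contains the entire proof of the main theorems.

### 1.1 Additional Related Work

Potential functions are an established alternative to estimating sequences; see Bansal and Gupta (2019), Wilson et al. (2021), and d'Aspremont et al. (2021). It is also known that the primal step enters such arguments only through a descent inequality (Nesterov, 2004; Allen-Zhu and Orecchia, 2017; Siegel, 2019). More recently, Condat et al. (2026) treat the convex and strongly convex cases of a related proximal method together, and Berg Thomsen et al. (2026) study how to find simple proofs for first-order methods.

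Three analyses are especially close to ours. Lin et al. (2014) use the same parameter recursion, potential, and averaged point for accelerated coordinate descent. Vandenberghe's lecture notes prove contraction of this potential for deterministic proximal gradient steps of varying length. Liu (2025) gives concise Lyapunov proofs for deterministic AGD with a fixed step-size.

The potential and the averaged point are therefore not ours. Rescaling a potential into a supermartingale is also standard (Robbins and Siegmund, 1971), and Even et al. (2021) use it for acceleration. The threshold $2/(k+2)$ in our induction is a familiar momentum schedule (Tseng, 2008). Our contributions are the reduction of the MPS theorems to the short calculation below, the two-case replacement for Nesterov's scalar lemma, and the treatment of adaptive step-sizes. Section 4 compares the proofs.

## 2 Assumptions

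Let $f:\mathbb R^d\to\mathbb R$ be differentiable with a minimizer $w^*$. We assume that $f$ is $\mu$-strongly convex for some $\mu\ge0$:

$$
f(x)\ \ge\ f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2\qquad\text{for all }x,y. \tag{1}
$$

Iteration $k$ draws a sample $z_k$ and observes a stochastic gradient $\nabla f(\cdot,z_k)$. Let $\mathcal F_k$ be the $\sigma$-field generated by $z_0,\dots,z_{k-1}$ and any random seed fixed before the run. We write $\mathbb E_k$ for expectation conditional on $\mathcal F_k$.

Each step-size $\eta_k$ is $\mathcal F_k$-measurable. For a constant $\eta_{\min}>0$, we assume

$$
\eta_{\min}\le\eta_k<1/\mu\qquad\text{almost surely}, \tag{2}
$$

where the upper bound is vacuous if $\mu=0$. Thus $\eta_k$ may adapt to earlier samples, but not to $z_k$. This is the setting of MPS, whose progress condition keeps $\eta_k$ outside the expectation over $z_k$ and who leave stochastic line-search open. We call the step-sizes *prescribed* if they are all $\mathcal F_0$-measurable, as any deterministic schedule is.

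Smoothness, unbiasedness, and strong growth are not needed for the main theorems. They serve only to verify the progress condition for particular updates.

## 3 Convergence of Generalized Stochastic AGD

Fix $\gamma_0>0$ and $v_0=w_0\in\mathbb R^d$. Given a primal update $m$, *generalized stochastic AGD* (MPS, Eq. 5) is the iteration

$$
\begin{aligned}
\gamma_{k+1}&=(1-\alpha_k)\gamma_k+\alpha_k\mu=\alpha_k^2/\eta_k,\\
y_k&=\frac{\alpha_k\gamma_kv_k+\gamma_{k+1}w_k}{\gamma_k+\alpha_k\mu},\\
w_{k+1}&=m(\eta_k,y_k,\nabla f(y_k,z_k)),\\
v_{k+1}&=\frac{(1-\alpha_k)\gamma_kv_k+\alpha_k\mu y_k-\alpha_k\nabla f(y_k)}{\gamma_{k+1}}.
\end{aligned}\tag{3}
$$

Here $\alpha_k$ is the positive root of $a^2-\eta_k((1-a)\gamma_k+a\mu)$. This quadratic is negative at $0$ and positive at $1$, so $\alpha_k\in(0,1)$ and $\gamma_{k+1}>0$. The quantities $\alpha_k,\gamma_{k+1},y_k,v_{k+1}$ are all $\mathcal F_k$-measurable.

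The only requirement on $m$ is the *expected progress condition*

$$
\mathbb E_k[f(w_{k+1})]\ \le\ f(y_k)-\frac{\eta_k}2\|\nabla f(y_k)\|^2. \tag{4}
$$

We track a potential and its accumulated contraction factor:

$$
V_k=f(w_k)-f(w^*)+\frac{\gamma_k}2\|v_k-w^*\|^2,\qquad \lambda_k=\prod_{i=0}^{k-1}(1-\alpha_i).
$$

The factor $\lambda_k$ decays quadratically however the step-sizes vary.

**Lemma 1.** *Under (2), almost surely and for every $k\ge0$,*

$$
\lambda_{k+1}\le\frac{4}{\eta_{\min}\gamma_0(k+2)^2}.
$$

The next result transfers any bound on $\lambda_k$ to the objective.

**Proposition 2.** *Under (1), (2), and (4), for every $k\ge0$,*

$$
\mathbb E_k[V_{k+1}]\le(1-\alpha_k)V_k\qquad\text{and}\qquad\mathbb E_0[V_k/\lambda_k]\le V_0. \tag{5}
$$

*In particular, if $b$ is $\mathcal F_0$-measurable and $\lambda_k\le b$ almost surely, then $\mathbb E[f(w_k)]-f(w^*)\le\mathbb E[b]\,V_0$.*

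Both rates follow by choosing $b$.

**Theorem 3.** *Assume (1), (2), and (4), and let $\gamma_0=\mu>0$. Then for every $k\ge0$,*

$$
\mathbb E[f(w_{k+1})]-f(w^*)\le\big(1-\sqrt{\eta_{\min}\mu}\big)^{k+1}\Big[f(w_0)-f(w^*)+\frac\mu2\|w_0-w^*\|^2\Big]. \tag{6}
$$

*More precisely,*

$$
\mathbb E\left[\frac{f(w_{k+1})-f(w^*)}{\prod_{i=0}^k(1-\sqrt{\eta_i\mu})}\right]\le V_0. \tag{7}
$$

*If the step-sizes are prescribed, then also*

$$
\mathbb E[f(w_{k+1})]-f(w^*)\le\mathbb E\Big[\prod_{i=0}^k\big(1-\sqrt{\eta_i\mu}\big)\Big]V_0. \tag{8}
$$

Bounds (6) and (8) make up Theorem 6 of MPS. Their displayed product has $\eta_k$ where their proof has $\eta_i$, and we follow the proof. They state (8) without restricting to prescribed step-sizes, but Example 7 shows that it is false in that generality. Bound (7) is the version that remains valid for adaptive step-sizes.

**Theorem 4.** *Assume (1), (2), and (4), with any $\mu\ge0$ and any $\gamma_0>0$. Then for every $k\ge0$,*

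$$
\mathbb E[f(w_{k+1})]-f(w^*)\le\frac{4}{\eta_{\min}\gamma_0(k+2)^2}\Big[f(w_0)-f(w^*)+\frac{\gamma_0}2\|w_0-w^*\|^2\Big]. \tag{9}
$$

This implies Theorem 7 of MPS, which requires $\gamma_0\in(\mu,3/\eta_{\min})$ and has the smaller denominator $\eta_{\min}(\gamma_0-\mu)(k+1)^2$.

### 3.1 Specializations

The two applications considered by MPS, plain and preconditioned SGD, can be treated together. For a positive definite matrix $D$, write $\|x\|_D^2=x^\top Dx$.

**Corollary 5.** *Assume (1). Let $D_k,L_k,\rho_k$ be $\mathcal F_k$-measurable, with $0\prec D_k\preceq I$ and $\mu<\rho_kL_k\le C$ for a constant $C$. Suppose that $f$ is $L_k$-smooth in $\|\cdot\|_{D_k}$ and that*

$$
\mathbb E_k[\nabla f(y_k,z_k)]=\nabla f(y_k),\qquad
\mathbb E_k\|\nabla f(y_k,z_k)\|_{D_k^{-1}}^2\le\rho_k\|\nabla f(y_k)\|_{D_k^{-1}}^2.
$$

*Take $\eta_k=1/(\rho_kL_k)$ and $w_{k+1}=y_k-\eta_kD_k^{-1}\nabla f(y_k,z_k)$ in (3). Then Theorems 3 and 4 apply with $\eta_{\min}=1/C$.*

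For plain SGD under strong growth, take $D_k=I$ and $C=\rho L$. The factors in (6) and (9) become $(1-\sqrt{\mu/(\rho L)})^{k+1}$ and $4\rho L/(\gamma_0(k+2)^2)$.

Our calculation also recovers the local upper-bound property (MPS, Proposition 5), although the rates no longer depend on it. Let $q_k(x)$ be the right-hand side of (1) at $y=y_k$. The estimating functions of MPS are

$$
\phi_0(x)=f(w_0)+\frac{\gamma_0}2\|x-w_0\|^2,\qquad\phi_{k+1}=(1-\alpha_k)\phi_k+\alpha_kq_k.
$$

**Corollary 6.** *Under (1), (2), and (4), prescribed step-sizes give $\mathbb E[f(w_k)]\le\mathbb E[\min\phi_k]$ for every $k$.*

## 4 Comparison to Existing Analyses

Table 1 lists the ingredients of the original proof and of two close potential-based proofs.

| Analysis | Primal update | One-step argument | Sublinear decay |
|---|---|---|---|
| MPS | Any update satisfying (4) | Estimating functions, a formula for their minima, and two inductions | Nesterov's Lemma 2.2.4 |
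| Lin et al. (2014) | Proximal coordinate step | One potential, using the explicit next iterate and smoothness | The argument of Nesterov's Lemma 2.2.4 |
| Liu (2025) | Exact gradient step of fixed size | Separate calculations for $\mu=0$ and $\mu>0$ | An explicit momentum schedule |
| This work | Any update satisfying (4) | One potential and the three lines of (11) | Two-case induction |

**Table 1.** Ingredients of the proofs. The two middle rows concern different algorithms and do not cover Theorems 3 and 4.

Compared with MPS, we construct no model functions, compute no minimum values, and import no lemmas. We also avoid estimating differences of $\lambda_k^{-1/2}$, which is the usual route to the $O(1/k^2)$ rate.

Compared with existing potential proofs, the saving is smaller and lies in the verification. Liu's strongly convex proof expands a square into six terms, applies a three-point identity, and collects two residual terms at the end. Keeping the averaged point of Lin et al. intact leaves a two-term square and no residuals, and the same lines cover $\mu=0$ and variable step-sizes. Unlike Lin et al., who need more work for their composite coordinate setting, we use no formula for $w_{k+1}$ and no proximal subproblem. Their bound already has $\gamma_0$ in place of $\gamma_0-\mu$, so (9) extends a known form of the constant to the present scheme.

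Two examples show that the restrictions in our statements are necessary. The first concerns (8).

**Example 7 (Adaptive step-sizes).** *Let $f(w)=w^2/2$ on $\mathbb R$ and $\nabla f(w,z)=zw$, with the $z_k$ independent and uniform on $\{0,2\}$. Thus $L=\mu=1$ and $\rho=2$. Run (3) with the SGD update and $w_0=\gamma_0=1$. Use step-size $1/2$ throughout, except that $\eta_1=1/100$ when $z_0=0$. Then (1), (2), and (4) hold, but*

$$
\mathbb E[\min\phi_2]\ \le\ \mathbb E[\lambda_2]\,V_0\ <\ 0.18\ <\ 0.2\ <\ \mathbb E[f(w_2)].
$$

Hence both (8) and the local upper-bound property can fail for adaptive step-sizes. The induction in MPS inserts the factor $1-\alpha_k$ inside both expectations in $\mathbb E[f(w_k)]\le\mathbb E[\min\phi_k]$. This step is not valid when $\alpha_k$ is correlated with the past. Dividing by $\lambda_{k+1}$ before averaging over the past avoids it and shows that their two final rates are nevertheless true.

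The second example concerns the exact gradient in (3). It applies a standard coordinate-counting argument to Example 10 of MPS.

**Example 8 (Fully stochastic momentum).** *Let $f(w)=\|w\|^2/(2n)$ on $\mathbb R^n$, with $n\ge2$. Let $\nabla f(w,z)=\langle w,e_z\rangle e_z$, with the $z_k$ independent and uniform on $\{1,\dots,n\}$. Thus $L=\mu=1/n$ and $\rho=n$. If $w_k-w_0$ lies in the span of the first $k$ sampled gradients, then*

$$
\mathbb E[f(w_k)]\ge(1-1/n)^kf(w_0).
$$

The momentum form of stochastic AGD has this span property. With $\eta_k=1/(\rho L)$, bound (6) would give $\mathbb E[f(w_k)]\le2(1-1/\sqrt n)^kf(w_0)$, a contradiction for $w_0\ne0$ and large $k$. The linear rate that MPS withdrew for that method therefore cannot be restored by another proof.

## 5 Conclusion

Both accelerated rates for generalized stochastic AGD follow from one contraction inequality and an elementary bound on the product of the contraction factors. Because the contraction holds conditionally on the past, adaptive step-sizes need no extra argument. The expected-product bound holds for prescribed step-sizes and must be replaced by (7) in general. Step-sizes that depend on the current sample, as in a stochastic line-search, remain outside both the original analysis and ours.

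## Appendix A Convergence of Generalized Stochastic AGD: Proofs

We translate so that $w^*=0$ and $f(w^*)=0$. This preserves (1), (4), and the updates for $y_k$ and $v_k$.

### A.1 Main Results: Proofs

**Proof of Lemma 1.** Put $c=\eta_{\min}\gamma_0$. Since $\gamma_{i+1}\ge(1-\alpha_i)\gamma_i$ for all $i$, we have $\gamma_{k+1}\ge\gamma_0\lambda_{k+1}$. Therefore

$$
c\lambda_{k+1}\le\eta_k\gamma_{k+1}=\alpha_k^2.
$$

This proves the claim if $\alpha_k\le2/(k+2)$, which is always the case for $k=0$. Otherwise, induction on $k$ gives

$$
c\lambda_{k+1}=(1-\alpha_k)\,c\lambda_k\le\frac{k}{k+2}\cdot\frac4{(k+1)^2}\le\frac4{(k+2)^2},
$$

because $k(k+2)\le(k+1)^2$. ∎

**Proof of Proposition 2.** Drop the index $k$, write $+$ for $k+1$, and set

$$
g=\nabla f(y),\qquad u=\frac{(1-\alpha)\gamma\,v+\alpha\mu\,y}{\gamma_+}.
$$

Then $u$ is a convex combination of $v$ and $y$, and $v_+=u-\alpha g/\gamma_+$. Since $\gamma+\alpha\mu=\alpha\gamma+\gamma_+$, the definition of $y$ reads $\alpha\gamma(v-y)=\gamma_+(y-w)$. Multiplying by $(1-\alpha)/\gamma_+$ gives

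$$
\alpha(u-y)=(1-\alpha)(y-w). \tag{10}
$$

Now

$$
\begin{aligned}
\mathbb E_k[V_+]
&\le f(y)-\frac\eta2\|g\|^2+\frac{\gamma_+}2\Big\|u-\frac{\alpha}{\gamma_+}g\Big\|^2\\
&=f(y)-\alpha\langle g,u\rangle+\frac{\gamma_+}2\|u\|^2\\
&\le(1-\alpha)\Big[f(y)+\langle g,w-y\rangle+\frac\gamma2\|v\|^2\Big]+\alpha\Big[f(y)-\langle g,y\rangle+\frac\mu2\|y\|^2\Big].
\end{aligned}\tag{11}
$$

The first line is (4), and the second uses $\alpha^2=\eta\gamma_+$. The third uses (10) for the inner product and convexity of $\|\cdot\|^2$ for $\|u\|^2$. By (1), the first bracket is at most $V_k$ and the second is at most $f(0)=0$. Hence $\mathbb E_k[V_{k+1}]\le(1-\alpha_k)V_k$.

Dividing by the positive, $\mathcal F_k$-measurable variable $\lambda_{k+1}$ gives $\mathbb E_k[V_{k+1}/\lambda_{k+1}]\le V_k/\lambda_k$. These ratios are nonnegative, so the tower property yields $\mathbb E_0[V_k/\lambda_k]\le V_0$. Finally, $f(w_k)\le b\,V_k/\lambda_k$ gives $\mathbb E_0[f(w_k)]\le b\,V_0$, and we take expectations. ∎

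**Proof of Theorem 3.** If $\gamma_0=\mu$, then (3) gives $\gamma_i=\mu$ and $\alpha_i=\sqrt{\eta_i\mu}$ for all $i$. Thus (7) follows from (5). Apply Proposition 2 at index $k+1$, taking $b=(1-\sqrt{\eta_{\min}\mu})^{k+1}$ for (6) and $b=\lambda_{k+1}$ for (8). ∎

**Proof of Theorem 4.** Apply Proposition 2 at index $k+1$, with $b$ the bound in Lemma 1. ∎

### A.2 Specializations: Proofs

**Proof of Corollary 5.** Condition (2) holds by assumption. With $g=\nabla f(y_k)$, smoothness and the two moment conditions give

$$
\mathbb E_k[f(w_{k+1})]\le f(y_k)-\eta_k\|g\|_{D_k^{-1}}^2+\frac{\eta_k^2\rho_kL_k}2\|g\|_{D_k^{-1}}^2=f(y_k)-\frac{\eta_k}2\|g\|_{D_k^{-1}}^2.
$$

Since $D_k^{-1}\succeq I$, condition (4) follows. This is the descent calculation used by MPS. ∎

**Proof of Corollary 6.** Induction using (3) gives $\nabla\phi_k(x)=\gamma_k(x-v_k)$. Hence $\min\phi_k=\phi_k(0)-\frac{\gamma_k}2\|v_k\|^2$, and

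$$
\Delta_k:=f(w_k)-\min\phi_k=V_k-\phi_k(0).
$$

Since $q_i(0)\le0$ for all $i$ and $\phi_0(0)=V_0$, any admissible step-sizes satisfy

$$
\min\phi_k\le\phi_k(0)\le\lambda_kV_0. \tag{12}
$$

In particular $\Delta_k\ge-V_0$, so its conditional expectations are well defined.

In (11), the first bracket is at most $V_k$ and the second equals $q_k(0)$. Subtracting the recursion for $\phi_{k+1}(0)$ gives $\mathbb E_k[\Delta_{k+1}]\le(1-\alpha_k)\Delta_k$. For prescribed step-sizes, $\alpha_k$ is $\mathcal F_0$-measurable, so $\mathbb E_0[\Delta_{k+1}]\le(1-\alpha_k)\mathbb E_0[\Delta_k]$. As $\Delta_0=0$, we obtain $\mathbb E[\Delta_k]\le0$. The claim follows because $\mathbb E[f(w_k)]$ is finite by Proposition 2 with $b=1$. ∎

## Appendix B Comparison to Existing Analyses: Proofs

**Proof of Example 7.** Conditions (1) and (2) are immediate. The update is $w_{k+1}=(1-\eta_kz_k)y_k$ with $\eta_k\le1/2$, so

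$$
\mathbb E_k[f(w_{k+1})]=\tfrac12(1-2\eta_k+2\eta_k^2)\,y_k^2\le\tfrac12(1-\eta_k)\,y_k^2,
$$

which is (4).

Put $a=1-1/\sqrt2\in(0,0.3)$. Then $V_0=1$ and $\lambda_1=v_1=a$. On the event $z_0=0$, we have $w_1=1$ and $\alpha_1=1/10$, so

$$
y_1=\frac{1+a/10}{1+1/10}\ge\frac{10}{11},\qquad\mathbb E_1[w_2]=0.99\,y_1\ge0.9.
$$

This event has probability $1/2$, and Jensen's inequality gives $\mathbb E[f(w_2)]\ge0.9^2/4=0.2025$. On the other hand,

$$
\mathbb E[\lambda_2]=\frac{a(0.9+a)}2<0.18.
$$

The remaining inequality is the expectation of (12). ∎

**Proof of Example 8.** We have $\nabla f(w)=w/n$ and $\mathbb E\|\nabla f(w,z)\|^2=\|w\|^2/n$, which gives the stated constants. Each sampled gradient is a multiple of the sampled basis vector. With probability $(1-1/n)^k$, a given index $j$ does not occur among $z_0,\dots,z_{k-1}$. In that case, coordinate $j$ of $w_k$ equals coordinate $j$ of $w_0$. Summing the expected squared coordinates over $j$ proves the bound. ∎
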